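# Minimax Robustness of the Bounded Constraint Machine among Convex Classifiers

Claude

*Autonomous unpublished manuscript*

Convex classifiers are easy to compute but can be misled by mislabeled data. In this article we determine exactly how robust a convex linear classifier can be for two normal classes with an unknown common covariance. Suppose that the classes are equally likely, the Bayes error is $\Phi(-\Delta)$, and an adversary flips a fraction $\eta$ of the labels in each class. Put $\kappa=2\phi(\Phi^{-1}(\eta))/(1-2\eta)$. For $\kappa<\Delta$, the asymptotic minimax error among convex methods is $\Phi(-\sqrt{\Delta^2-\kappa^2})$. One noise mechanism forces this error on all convex losses at once, monotone or not, even if the loss is chosen after seeing the data. The bound is attained by the Bounded Constraint Machine (BCM) of Park and Liu, with the two classes weighted equally. A slight relaxation attains it whenever the dimension is of smaller order than the sample size. Consequently, one linear program achieves the Bayes error exponent under any fixed rate of adversarial flips below one half.

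Keywords and phrases: Classification, Convex loss, Label noise, Majorization, Minimax robustness, Support vector machine.

## 1. INTRODUCTION

The Support Vector Machine (SVM) and most of its competitors minimize a convex loss. A common remedy for their sensitivity to mislabeled points is to truncate the loss [22], which gives up convexity. Park and Liu [16] proposed a convex alternative, the Bounded Constraint Machine (BCM). It maximizes the average margin while keeping all fitted values in $[-1,1]$. They linked it to the SVM through the Balancing SVM (BSVM), whose loss is $(1-u)_++v(u-1)_+$. In their experiment with flipped labels, the BCM outperformed both the SVM and the truncated hinge loss. Their theory concerns Fisher consistency and asymptotic normality. It leaves open whether the BCM is robust, and how robust any convex classifier can be.

Later work on the second question is largely negative. Specially constructed distributions defeat convex losses under random, Massart and adversarial noise [2, 5, 14]. For standard normal predictors, one noise pattern makes every monotone convex loss suboptimal in order of magnitude [6]. On the positive side, the linear loss is immune to uniform flips [20], and several classical procedures have been analyzed under random mislabeling [3, 12]. Closest to our work, Talwar [19] proved that the hinge loss can have error far below the flip rate. He requires nearly isotropic classes and a sufficiently small constant rate. These results identify neither the best achievable error nor a method attaining it.

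We find both for Fisher's model of two normal classes. Label noise costs convex methods exactly $\kappa^2$ in squared class separation, where $\kappa$ is explicit and does not depend on the separation. The lower bound covers every convex criterion that treats observations with the same label symmetrically. The BCM attains it without knowing the covariance or the noise level. It thus plays a role like that of the median in Huber's minimax bias theorem [11]. For well separated classes, its limiting error is a constant multiple of the Bayes error. Under the same noise, the worst-case errors of the unpenalized SVM, truncated hinge minimization and linear discriminant analysis (LDA) stay bounded away from zero.

The positive result rests on the classical fact that the convex hull of a normal sample is nearly an ellipsoid [7]. For two classes, the shape of the hull reveals the within-class covariance without using any label. Bounds on fitted values also appear in the relative margin machine [18], and linear programs of the same form are used in phase retrieval [1, 8].

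Section 2 describes the model and the methods. Section 3 gives the lower bound. Section 4 shows that the BCM attains it and develops some consequences. Section 5 evaluates the formulas, and Section 6 discusses their scope. Proofs are collected in the Appendix.

## 2. THE MODEL AND THE BCM

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $P(Y=\pm1)=\pi_\pm>0$ and $X\mid Y\sim N(\nu+Y\mu,\Sigma)$ in $\mathbb R^d$. The parameters are unknown, $\Sigma$ is positive definite, and $\Delta^2=\mu^T\Sigma^{-1}\mu$. All limits are taken as $n\to\infty$, with $\pi_\pm$ fixed, $d\ge2$ and $d/n\to0$. We assess a linear function $f(x)=b+w^Tx$ by its balanced error on clean data,
$$R(f)=\tfrac12P(f(X)\le0\mid Y=1)+\tfrac12P(f(X)>0\mid Y=-1).$$
Its minimum is $\Phi(-\Delta)$. For equal priors it is the usual misclassification rate.

For the analysis we pass to the coordinates $\Sigma^{-1/2}(x-\nu)$. Then $x_i=y_i\mu+g_i$ with $g_i\sim N(0,I_d)$ and $\|\mu\|=\Delta$. A nonconstant $f$ is a positive multiple of $\omega^Tx-c$ with $\|\omega\|=1$. We call $\omega$ its direction and $c$ its threshold. Since $2R(f)=\Phi(c-\omega^T\mu)+\Phi(-c-\omega^T\mu)$,
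$$\Phi\big(-(\omega^T\mu)_+\big)\le R(f)\le\Phi\big(|c|-\omega^T\mu\big).\tag{1}$$

### 2.1 Label noise

Each observation is *exposed* with probability $\rho\in(0,1]$, independently of everything else. An adversary who sees the whole sample may flip exposed labels, up to a fraction $\eta_y$ of class $y$. Here $\rho$ and $\eta_\pm\in[0,\rho]$ are fixed, and $\eta_++\eta_-<1$. The resulting labels $\tilde y_i$ are called *admissible*.

The choice $\rho=1$ gives adversarial noise, and $\rho=\eta_+=\eta_-$ gives Massart noise. The choice $\eta_-=0$ gives positive and unlabeled data with biased selection. The noise is *oblivious* if the triples $(x_i,y_i,\tilde y_i)$ are independent and identically distributed, except on an event of vanishing probability where the budgets would be exceeded and nothing is flipped.

Let $I(p)=\phi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$, and define
$$h(\alpha_+,\alpha_-)=\frac{\rho\{\pi_+I(\alpha_+/\rho)+\pi_-I(\alpha_-/\rho)\}}{2\pi_+\pi_-(1-\alpha_+-\alpha_-)},\qquad \kappa=\max_{0\le\alpha_\pm\le\eta_\pm}h(\alpha_+,\alpha_-).\tag{2}$$
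When $\rho=1$ the maximum is at $\alpha_\pm=\eta_\pm$, because $I(p)/(1-p)$ is increasing. Equal priors and budgets then give the constant in the abstract. The minimax error will be
$$R^*=\Phi\Big(-\sqrt{(\Delta^2-\kappa^2)_+}\Big).$$

### 2.2 Convex methods

Let $\bar x_\pm$ and $\bar f_\pm$ be the averages of $x_i$ and $f(x_i)$ over the observed classes $\{i:\tilde y_i=\pm1\}$. Put $a=\bar x_+-\bar x_-$. A *convex method* solves
$$\min_f\ \Lambda\big(f(x_1),\dots,f(x_n)\big)+\lambda w^T\Sigma w\quad\text{subject to }\bar f_+\ge\bar f_-.\tag{3}$$
Here $\lambda\ge0$, and $\Lambda:\mathbb R^n\to(-\infty,\infty]$ is convex and invariant under permutations within each observed class. We assume that the minimum is finite and attained. Both $\Lambda$ and $\lambda$ may be chosen using the data and the true parameters.

This class contains the SVM, logistic regression, least squares and the BSVM for every $v$. It also allows class weights, constraints on fitted values and convex pairwise ranking losses. The penalty is the ridge penalty when $\Sigma=I_d$, so a lower bound for (3) also bounds the worst case over $\Sigma$ of ridge-penalized methods.

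The side condition says that the method does not reverse the labels. It leaves the minimum unchanged for margin losses that are nonincreasing on $(-\infty,0]$. Indeed, if $\bar f_+<\bar f_-$, then by Jensen's inequality the constant in $[\bar f_+,\bar f_-]$ nearest to zero does at least as well as $f$.

### 2.3 The BCM

Write $M_k(z)$ for the mean of the $k$ largest entries of a vector $z$. We study
$$\max_f\ \bar f_+-\bar f_-\quad\text{subject to }M_j\big(|f(x_1)|,\dots,|f(x_n)|\big)\le1.\tag{4}$$
For $j=1$ the constraint is $|f(x_i)|\le1$ for all $i$. This is the BCM of [16], without its penalty and with the two observed classes weighted equally. Larger $j$ relaxes the constraint.

Problem (4) is an affine equivariant convex method. It is a linear program, because $M_j(z)=\min_r\{r+j^{-1}\sum_i(z_i-r)_+\}$ [17].

## 3. THE LIMIT OF CONVEX METHODS

### 3.1 The least favorable noise

Take $\alpha_\pm$ with $h=h(\alpha_+,\alpha_-)\in(0,\Delta)$, and put $m=\sqrt{\Delta^2-h^2}$. Choose orthonormal vectors $u,t$ with $\mu=mu+ht$. Flip an exposed label when
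$$y_i\,t^Tg_i>z_{y_i},\qquad\text{where }\rho\,\Phi(-z_y)=\alpha_y.\tag{5}$$
By (2),
$$\begin{aligned}\operatorname{Cov}(1\{\tilde Y=1\},X)&=2\pi_+\pi_-(1-\alpha_+-\alpha_-)\mu-\rho\{\pi_+\phi(z_+)+\pi_-\phi(z_-)\}t\\&=2\pi_+\pi_-(1-\alpha_+-\alpha_-)(\mu-ht).\end{aligned}\tag{6}$$
Thus the means of the observed classes differ by a positive multiple of $u$. The signal along $t$ has been erased from the means. We next show that a convex loss cannot recover it from the shapes of the observed classes.

Let $U=u^TX$ and $V=t^T(X-EX)$, and let $E_s$ denote expectation given $\tilde Y=s$. By (6), $E_sV=0$. Flipped members of class $+1$ have mean at least $h$ along $t$, and flipped members of class $-1$ have mean at most $-h$. Since $|t^TEX|<h$, it follows that $E_s(V\mid Y)$ is strictly increasing in $Y$ whenever observed class $s$ contains both true classes. Given $(Y,\tilde Y)$, the variable $U$ is $N(Ym,1)$ and independent of $V$. Hence, for every nondecreasing $\xi$ of polynomial growth,
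$$E_s[\xi(U)V]=\operatorname{Cov}_s\big(E_s[\xi(U)\mid Y],\,E_s[V\mid Y]\big)\ge0.\tag{7}$$

The derivative of a convex loss is nondecreasing. So (7) says that tilting the direction from $u$ toward $\mu$ cannot lower any convex risk. The argument is related to the use of Jensen's inequality by Li and Duan [13].

**Proposition 1.** *Let $0<\kappa<\Delta$, and use (5) with $h=\kappa$. Let $\ell:\mathbb R\to\mathbb R$ be convex, not affine, and of polynomial growth. Every linear minimizer $f$ of $E\ell(\tilde Yf(X))$ with $E_+f>E_-f$ has $R(f)>R^*$.*

### 3.2 A simultaneous lower bound

Proposition 1 concerns a fixed finite loss at the population level. It does not cover constraints or losses that vary with the sample, which can depend on a few extreme observations. The following theorem covers these as well.

**Theorem 1.** *Fix $\Delta>0$ and $\varepsilon>0$. There is an admissible oblivious noise mechanism such that, with probability tending to one, every convex method has a solution $f$ with $R(f)\ge R^*-\varepsilon$.*

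The mechanism and the event are the same for all methods. In particular, no rule for choosing $v$, $\lambda$ or the loss itself can avoid the bound. The proof replaces each accurate classifier by a less accurate one whose fitted values it majorizes within both observed classes. The replacement has strictly smaller $w^T\Sigma w$, so breaking ties by this norm does not help.

## 4. PROPERTIES OF THE BCM

### 4.1 Minimax optimality

We consider three alternative conditions.

**A1** $j=1$ and $d$ is fixed.

**A2** $j/d\to\infty$ and $j/n\to0$, for instance $j=\lceil\sqrt{nd}\,\rceil$.

**A3** $j=1$, $\Delta$ is fixed, and the noise is oblivious.

Under **A1** and **A2**, $\Delta$ may vary with $n$.

**Theorem 2.** *Suppose that **A1** or **A2** holds, and fix $K$. Consider all labelings for which $a$ is a positive multiple of a nonzero vector $\mu+\zeta$ with $\|\zeta\|\le K$. Uniformly over these labelings and all solutions of (4),*
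$$\big\|\omega-a/\|a\|\big\|=o_P(1),\qquad c=o_P(1).$$

In the original coordinates, the BCM therefore behaves like the rule $a^T\Sigma^{-1}(x-\nu)$. This is Fisher's rule with the *true* covariance and the *true* midpoint. Only the mean difference is affected by the noise.

**Theorem 3.** *Suppose that $\liminf\Delta>\kappa$ and one of **A1**–**A3** holds. Then, uniformly over the solutions $f$ of (4),*
$$R(f)\le\Phi\Big(-\sqrt{\Delta^2-\kappa^2}+o_P(1)\,\Delta\Big).$$
*Under **A1** or **A2**, the bound is also uniform over all admissible labelings.*

For fixed $\Delta>\kappa$, Theorems 1 and 3 show that $R^*$ is the asymptotic minimax error of convex methods and that the BCM attains it. Since (4) involves none of $\rho$ and $\eta_\pm$, the same classifier is minimax for all the noise models of Section 2.1.

As $\Delta\to\infty$, we have $R^*/\Phi(-\Delta)\to e^{\kappa^2/2}$. If $\Delta$ diverges with $n$ at any rate, then under **A1** or **A2** Theorem 3 gives
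$$R(f)\le\exp\{-(1-o_P(1))\Delta^2/2\}$$
for all budgets with $\eta_++\eta_-<1$. This is the exponent of the Bayes rule.

### 4.2 Comparison with other classifiers

As $v\to\infty$, the BSVM imposes only the one-sided constraint $\tilde y_if(x_i)\le1$. Park and Liu regarded this limit as a close substitute for the BCM. Under adversarial noise the two behave very differently.

**Proposition 2.** *Let $\rho=1$, $\pi_\pm=1/2$ and $\eta_\pm=\eta\in(0,1/2)$, and fix $d$ and $\Delta>0$. Up to $o_P(1)$, the worst-case error is at least*

(i) *$\eta$ for every linear rule that makes no training errors on separable samples;*

(ii) *$\Phi\big(-\Delta^2/\sqrt{\Delta^2+\kappa^2(1+\Delta^2)^2}\big)>\Phi(-1/\kappa)$ for LDA;*

(iii) *$1/2$ for (4) with its constraint replaced by $\tilde y_if(x_i)\le1$ for all $i$.*

Part (i) includes unpenalized minimization of the hinge, truncated hinge and 0–1 losses. None of the three bounds vanishes as the classes move apart.

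### 4.3 Relabeling

The loss of $\kappa^2$ is caused by the form (3), and a few linear programs in succession remove it. Let $f_0$ solve (4), and let $f_{l+1}$ solve (4) with the labels $\operatorname{sign}f_l(x_i)$. Let $\theta_l$ be the angle between $\mu$ and the direction of $f_l$.

**Theorem 4.** *Suppose that **A1** or **A2** holds, and fix $\Delta>\kappa$ and $l$. Uniformly over admissible labelings, $f_l$ has threshold $o_P(1)$, the angle $\theta_l$ is acute with probability tending to one, and*
$$\tan\theta_l\le(1+4\pi_+\pi_-\Delta^2)^{-l}\frac{\kappa}{\sqrt{\Delta^2-\kappa^2}}+o_P(1).$$

Hence the Bayes error can be approached in polynomial time whenever $d=o(n)$ and $\kappa<\Delta$. Refining a warm start is a familiar idea. Davis, Díaz and Wang [4] analyze another such iteration for diverging $\Delta$. They also conjecture that, without labels, efficient algorithms need $n$ of order $d^2$.

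### 4.4 Bounded scores

The flipping experiment in [16] is not normal, and its discriminating score is bounded. In this situation the BCM has no asymptotic bias at all. For this subsection only, suppose that after an affine transformation $X=(S,Z)$ with $|S|\le1$. Suppose also that, for constants $r,c_0>0$,
$$P(\pm S\ge1-\delta,\ e^TZ\ge r)\ge c_0\delta\tag{8}$$
for both signs, all unit vectors $e$ and all $\delta\in(0,1)$. Write $a=(a_S,a_Z)$ and $w=(w_S,w_Z)$.

**Theorem 5.** *Let $j=1$ and fix $\theta\in(0,1)$. Uniformly over labelings with $a_S>0$ and $\|a_Z\|\le\theta ra_S$, every solution of (4) satisfies*
$$|b|+|w_S-1|+\|w_Z\|=O_P\big((d/n)\log(n/d)\big).$$

In Example 1 of [16], $(S,Z)$ is uniform on $[-1,1]^2$ and $Y=\operatorname{sign}S$, so (8) holds for any $r<1$. If at most $\eta n$ labels are flipped, $a$ is proportional to a vector with first entry at least $1/2-2\eta-o_P(1)$ and second entry at most $2\eta+o_P(1)$ in absolute value. Thus the BCM has clean error $O_P(\log n/n)$ under arbitrary flips at any rate $\eta<1/8$. This agrees with Table 1 of [16], where its excess error does not grow with the flip rate.

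## 5. NUMERICAL ILLUSTRATION

Table 1 evaluates $R^*$ and the bounds of Proposition 2 at $\Delta=3$, where the Bayes error is $0.00135$. The entries are limits computed from the formulas, not simulation results.

*Table 1. Limiting worst-case errors under adversarial flips with equal priors*

| $\eta$ | $\kappa$ | BCM | Rules that separate separable data | LDA | One-sided constraint |
|---|---|---|---|---|---|
| 0.05 | 0.229 | 0.0014 | ≥ 0.05 | ≥ 0.008 | ≥ 0.5 |
| 0.10 | 0.439 | 0.0015 | ≥ 0.10 | ≥ 0.045 | ≥ 0.5 |
| 0.20 | 0.933 | 0.0022 | ≥ 0.20 | ≥ 0.179 | ≥ 0.5 |
| 0.30 | 1.738 | 0.0072 | ≥ 0.30 | ≥ 0.304 | ≥ 0.5 |

## 6. DISCUSSION

We have found the exact minimax error of convex linear classification for two normal classes under label noise, and shown that the BCM attains it. Park and Liu asked whether the BCM should put less weight on correctly classified points. By Theorem 1, no convex change of its loss improves its limiting worst-case error in this model.

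The results have limits. They concern corrupted labels, and a single corrupted predictor can distort the constraint in (4). The convergence in Theorem 3 is slow, since it is governed by $\log(n/\max(j,d))$. For adaptive adversaries in growing dimension, we have proved optimality only for the relaxed constraint in **A2**. Finding the optimal second-order term and a multicategory analogue of $R^*$ remain open problems.

## APPENDIX

Put $L(x)=\sqrt{2\log x}$ and $k_0=\lceil d\log(n/d)\rceil$. Then $k_0/d\to\infty$, $k_0/n\to0$ and $L(n/k_0)=L(n/d)+o(1)$. Let $\Gamma$ be the matrix with rows $g_i^T$. Absolute values of vectors are taken entrywise. We begin with three lemmas.

**Lemma 1.** *There is a bounded function $\epsilon$ with $\epsilon(x)\to0$ as $x\to\infty$ such that the following holds. If $k_1/d\to\infty$, then uniformly in $k_1\le k\le n$ and unit $\omega$, both $M_k(\Gamma\omega)$ and $M_k(|\Gamma\omega|)$ are within $\epsilon(n/k)+o_P(1)$ of $L(n/k)$.*

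*Proof.* By Jensen's inequality, $\exp\{rEM_k(|\Gamma\omega|)\}\le(2n/k)e^{r^2/2}$ for $r>0$. Hence $EM_k(|\Gamma\omega|)\le L(2n/k)$. Splitting the sample into $k$ blocks shows that $EM_k(\Gamma\omega)$ is at least the expected maximum of $\lfloor n/k\rfloor$ standard normals. This is $L(n/k)-o(1)$ as $n/k\to\infty$.

If $F$ is positively homogeneous and subadditive with $F(z)\le B\|z\|$, then
$$E\sup_{\|\omega\|=1}|F(\Gamma\omega)-EF(\Gamma\omega)|\le CB\sqrt d$$
for an absolute constant $C$ [21, Theorem 11.1.5]. Both of our functions qualify with $B=k^{-1/2}$. The supremum is $k^{-1/2}$-Lipschitz in $\Gamma$, so it exceeds its mean by $x$ with probability at most $e^{-kx^2/2}$. Sum over $k\ge k_1$. ∎

Lemma 1 also applies to a subsample chosen independently of $\Gamma$ whose size is asymptotically a positive fraction of $n$. The centering $L(n/k)$ can be kept after changing $\epsilon$.

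**Lemma 2.** *Let $P_N$ be the empirical law of $N$ independent draws from a law $P$ on $\mathbb R^d$ with bounded sub-Gaussian norm, and let $d/N\to0$. Uniformly over halfspaces $H$, $\|(P_N-P)(x1_H)\|=o_P(1)$. Uniformly over $k$ and unit $\omega$,*
$$\frac kN M_k(\omega^Tx_1,\dots,\omega^Tx_N)=\int_{1-k/N}^1F_\omega^{-1}(p)\,dp+o_P(1),$$
*where $F_\omega$ is the distribution function of $\omega^Tx$ under $P$.*

*Proof.* Allow also $H=\mathbb R^d$. The sets $H\cap\{\omega^Tx>z\}$ have VC dimension $O(d)$, so $|P_N-P|$ is uniformly $O_P(\sqrt{d/N})$ on them. For $z>0$ it is also at most $O_P(1)/z^2$, because the sample second moment matrix has norm $O_P(1)$. Its integral over $z>0$ is therefore uniformly $o_P(1)$. Applying this to $\pm\omega$ gives the first claim. With $H=\mathbb R^d$, it gives uniform $L^1$ convergence of the distribution functions, and hence of the quantile functions. ∎

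The next lemma removes the extreme values along a fixed direction by a small perturbation. It uses a standard estimate from compressed sensing.

**Lemma 3.** *Let $u$ be a nonrandom unit vector and $T=L(n/d)$. With probability tending to one, there is a unit vector $u'$ with $\|u'-u\|\le4T^{-5/4}$ and $\|\Gamma u'\|_\infty\le T+o(1)$.*

*Proof.* For $z\in\mathbb R^n$ put $e(z)=\|(|z|-T)_+\|$. For all $\tau\in\mathbb R^n$,
$$\tau^Tz\le T\|\tau\|_1+\|\tau\|\,e(z).\tag{9}$$
For standard normal $z$, $Ee(z)^2\le4n\phi(T)/T^3\le2d/T^3$. Hence the set $\mathcal K=\{\tau:\|\tau\|=1,\ \|\tau\|_1\le\sqrt d/(4T)\}$ has Gaussian width $W\le(1/4+o(1))\sqrt d$.

Gordon's theorem [9] gives $\min_{\mathcal K}\|\Gamma^T\tau\|\ge\sqrt{d-1}-W-x$ with probability at least $1-e^{-x^2/2}$. If $\mathcal K$ is nonempty, then $d\ge16T^2\to\infty$, so this minimum is at least $\sqrt d/2$ with probability tending to one. On that event, or if $\mathcal K$ is empty,
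$$\sqrt d\,\|\tau\|\le2\|\Gamma^T\tau\|+4T\|\tau\|_1\quad\text{for all }\tau.$$
By Markov's inequality, $e(\Gamma u)\le\sqrt d\,T^{-5/4}$ with probability tending to one. The minimax theorem and (9) now give
$$\min_{\|r\|\le2T^{-5/4}}\|\Gamma(u+r)\|_\infty=\max_{\|\tau\|_1\le1}\big\{\tau^T\Gamma u-2T^{-5/4}\|\Gamma^T\tau\|\big\}\le T+4T^{-1/4}.$$
Take $u'=(u+r)/\|u+r\|$ at the minimizing $r$. ∎

### Proof of Proposition 1

Write $Q(f)=E\ell(\tilde Yf(X))$ and $f=f^\circ+w_tV+w_0^TX$, where $f^\circ=b^\circ+w_uU$ and $w_0\perp u,t$. By (6), $w_u>0$. Thus $s\ell'(sf^\circ)$ is a nondecreasing, nonconstant function of $U$ for $s=\pm1$. At least one observed class contains both true classes, and for it (7) is strict. Hence
$$D=E[\tilde Y\ell'(\tilde Yf^\circ)V]>0.$$
As $D$ is the derivative of $Q$ at $f^\circ$ along $V$, the function $f^\circ$ is not a minimizer.

The variable $w_0^TX$ is centered and independent of $(U,\tilde Y)$. Convexity therefore gives $Q(f^\circ)>Q(f)\ge Q(f^\circ)+w_tD$. So $w_t<0$ and $\omega^T\mu<m$, and (1) applies. ∎

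### Proof of Theorem 1

If $\kappa=0$, use (1). Otherwise, start from a maximizer in (2) and retain each exposed point independently with a fixed probability smaller than one. This multiplies $\rho$ and $\alpha_\pm$ by that probability. As it ranges over $(0,1)$, $h$ moves continuously from $0$ to $\kappa$. Choose it, and then $\gamma\in(0,h)$, so that $0<h<\Delta$ and $\Phi(-m-\gamma)>R^*-\varepsilon$. Apply (5) to the retained points. The budgets are respected with probability tending to one.

Take $u'$ from Lemma 3. We prove that the following holds with probability tending to one.

*Claim.* For every $f$ with $\bar f_+\ge\bar f_-$ and $\omega^T\mu\ge m+\gamma$, there is a linear $f'$, constant or of direction $u'$, with smaller $\|w\|$, whose values in each observed class are majorized by those of $f$.

The claim implies the theorem. Suppose that a solution $f$ of (3) has $R(f)<R^*-\varepsilon$. By (1), the claim applies to it. A majorized vector has the same sum as the majorizing vector and is a convex combination of its permutations [15]. So $f'$ is feasible and has no larger value of $\Lambda$. It is therefore also a solution, and $R(f')\ge\Phi(-m-o(1))>R^*-\varepsilon$.

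To prove the claim, scale $f$ so that $w=\omega$. Write $\omega_u=\omega^Tu$ and $\omega_t=\omega^Tt$. From $m\omega_u+h\omega_t\ge m+\gamma$ we get $\omega_t\ge\gamma/h$. By (6), $a=Au+o_P(1)$ for a constant $A>0$. Put
$$q=\frac{\omega^Ta}{u'^Ta}=\omega_u+o_P(1).$$
Fix $\theta$ with $\sqrt{1-\gamma^2/h^2}<\theta<1$. With probability tending to one, $0\le q\le\theta$ for all $f$ under consideration.

Let $f'=b'+qu'^Tx$, with $b'$ chosen so that $\bar f'_+=\bar f_+$. The definition of $q$ gives $\bar f'_-=\bar f_-$. Let $n_s$ be the size of observed class $s$, and let $\hat M_s(\omega,k)$ be the mean of the $k$ largest values of $\omega^T(x_i-\bar x_s)$ in it. Majorization amounts to
$$q\hat M_s(u',k)\le\hat M_s(\omega,k),\qquad1\le k<n_s,\quad s=\pm1.\tag{10}$$

*The tails.* Let $k\le\beta n_s$ for a small constant $\beta$, and put $T_k=L(n/\max(k,k_0))$. Lemma 1 for $k\ge k_0$ and Lemma 3 for $k<k_0$ give
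$$\hat M_s(\pm u',k)\le T_k+C.$$
Observed class $s$ contains all points of true class $s$ outside the retained set. They form a normal subsample whose size is a positive fraction of $n$. Lemma 1, together with $M_k\ge M_{k_0}$ for $k<k_0$, gives
$$\hat M_s(\pm\omega,k)\ge T_k-C.$$
Both bounds hold uniformly with probability tending to one, and $C$ does not depend on $\beta$.

For large $n$ we have $T_k\ge L(1/\beta)$. Fix $\beta$ so small that $\theta(T_k+C)\le T_k-C$. This proves (10) for $k\le\beta n_s$. It also proves (10) for $k\ge(1-\beta)n_s$, because $k\hat M_s(\omega,k)=(n_s-k)\hat M_s(-\omega,n_s-k)$.

*The center.* Let $p=k/n_s\in[\beta,1-\beta]$. By Lemma 2, $\hat M_s(\omega,k)=\mathcal M_s(\omega,p)+o_P(1)$ uniformly, where
$$\mathcal M_s(\omega,p)=p^{-1}\max\big\{E_s[\xi(X)\,\omega^T(X-E_sX)]:0\le\xi\le1,\ E_s\xi(X)=p\big\}.$$
Take for $\xi$ the indicator of the upper $p$-tail of $U$. The coordinates orthogonal to $u$ and $t$ contribute zero, and the coordinate $V$ contributes a nonnegative amount by (7). Hence
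$$\mathcal M_s(\omega,p)\ge\omega_u\mathcal M_s(u,p).$$

This inequality is strict. Indeed, observed class $s$ has a positive density, so the maximizing $\xi$ is almost everywhere the indicator of a halfspace with normal $\omega\ne u$. The difference between the two sides is a continuous function of $(\omega_u,\omega_t,p)$ that does not depend on $d$. It is therefore bounded below by a positive constant on the compact set where $\omega_t\ge\gamma/h$, $\omega_u^2+\omega_t^2\le1$ and $p\in[\beta,1-\beta]$. Since $q=\omega_u+o_P(1)$ and $\|u'-u\|\to0$, (10) follows. ∎

### Proof of Theorem 2

Let $N(\omega,c)$ be the mean of the $j$ largest values of $|\omega^Tx_i-c|$, and put $T=L(n/\max(j,d))\to\infty$. We first show that, for some $\delta=o_P(1)$ and all unit $\omega$ and real $c$,
$$|\omega^T\mu|+|c|+T-\delta\le N(\omega,c)\le|\omega^T\mu|+|c|+T+\delta.\tag{11}$$

For the lower bound, choose signs $y,\sigma$ with $\sigma(y\omega^T\mu-c)=|\omega^T\mu|+|c|$. In true class $y$,
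$$|\omega^Tx_i-c|\ge|\omega^T\mu|+|c|+\sigma\omega^Tg_i.$$
Apply Lemma 1 to this class, using $M_1\ge M_{k_0}$ if $j=1$. This argument is also valid under **A3**. The upper bound follows from Lemma 1 under **A2**, and from $\max_i\|g_i\|\le L(n)+o_P(1)$ under **A1**. Note that (11) does not involve the observed labels.

When $T>\delta$ the feasible set of (4) is compact, and any solution maximizes $\omega^T(\mu+\zeta)/N(\omega,c)$. In particular $N(\omega,c)\le N(\omega,0)$, so $|c|\le2\delta$.

Put $\hat a=a/\|a\|$, $A=\|\mu+\zeta\|$, $z=A\,\omega^T\hat a>0$ and $B=K+\delta$. Comparing $(\omega,c)$ with $(\hat a,0)$ and using (11), we obtain for $T>B$
$$\frac z{z+T-B}\ge\frac z{N(\omega,c)}\ge\frac A{N(\hat a,0)}\ge\frac A{A+T+B}.$$
This rearranges to $\omega^T\hat a\ge(T-B)/(T+B)$, which tends to one. ∎

### Proof of Theorem 3

The vector $a_0=n^{-1}\sum_i1\{\tilde y_i=1\}(x_i-\bar x)$ is a positive multiple of $a$. Let $\hat\pi_y$ be the sample proportion of class $y$. Let $F_y$ be the set of its flipped members and $\hat\alpha_y$ their fraction in the class. Uniformly over admissible labelings,
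$$a_0=2\hat\pi_+\hat\pi_-(1-\hat\alpha_+-\hat\alpha_-)\mu+\frac1n\sum_{F_-}g_i-\frac1n\sum_{F_+}g_i+O_P(\sqrt{d/n}).$$
Apply Lemma 2 to the $g_i$ of the exposed points of class $y$. As $\int_{1-p}^1\Phi^{-1}=I(p)$,
$$\Big\|\frac1n\sum_{F_y}g_i\Big\|\le\rho\,\pi_yI(\hat\alpha_y/\rho)+o_P(1).$$
Thus $a$ is a positive multiple of $\mu+\zeta$ with $\|\zeta\|\le\kappa+o_P(1)$.

The component of $\mu$ orthogonal to $\hat a$ has norm at most $\|\zeta\|$, and $\hat a^T\mu>0$ when $\|\zeta\|<\Delta$. Hence
$$\hat a^T\mu\ge\sqrt{\Delta^2-\kappa^2}-o_P(1).\tag{12}$$
Under **A1** or **A2**, Theorem 2 and (1) complete the proof.

Under **A3**, $a_0$ is within $O_P(\sqrt{d/n})$ of a nonrandom vector whose norm is bounded away from zero. Apply Lemma 3 to the direction of that vector. Since $\sqrt{d/n}=e^{-T^2/4}$, we get
$$u'^T\hat a=1-O_P(T^{-5/2}),\qquad N(u',0)\le|\hat a^T\mu|+T+o_P(1).$$
Comparing a solution with $(u',0)$ and using the lower bound in (11) gives
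$$|\omega^T\mu|+|c|+T\le(\omega^T\hat a)\big(|\hat a^T\mu|+T\big)+o_P(1).$$
Dividing by $T$ shows that $\omega^T\hat a\to1$. The same inequality then gives $c=o_P(1)$. Conclude by (12) and (1). ∎

### Proof of Proposition 2

(i) If $\eta\le\Phi(-\Delta)$, use (1). Otherwise take $\eta'\in(\Phi(-\Delta),\eta)$ and a unit vector $\omega_0$ with $\Phi(-\omega_0^T\mu)=\eta'$. The labels $\operatorname{sign}(\omega_0^Tx_i)$ are admissible with probability tending to one. By the VC theorem, any linear rule reproducing them differs from $\operatorname{sign}(\omega_0^Tx)$ on a set of probability $o_P(1)$. Its error is therefore $\eta'+o_P(1)$. Let $\eta'\uparrow\eta$.

(ii) Use (5) with a unit vector $t\perp\mu$ and $\alpha_\pm=\alpha<\eta$. Formula (6) still holds, so $a$ converges to a positive multiple of $\mu-ht$. The LDA direction is proportional to $\hat\Sigma^{-1}a$, where $\hat\Sigma\to I_d+\mu\mu^T$ is the total sample covariance. It therefore converges to the direction of $\mu/(1+\Delta^2)-ht$. Apply (1) and let $\alpha\uparrow\eta$.

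(iii) Fix a unit vector $\omega_0$ with $m_0=\omega_0^T\mu>0$ small. Flip the labels with $y_i\omega_0^Tg_i>z$, where $z$ is so large that $\Phi(-z)<\eta$ and $m_0(1-2\Phi(-z))>2\phi(z)$. Then $\omega_0^Ta$ has a positive limit. The function $\omega_0^Tx/(m_0+z)$ is feasible, so the optimal value is bounded away from zero.

Write a feasible function as $b+\beta\omega_0^Tx+w_0^Tx$ with $w_0\perp\omega_0$, and fix $K$. By the VC theorem, the following holds with probability tending to one. For every unit $e\perp\omega_0$, each observed class has points with $\tilde y_ie^Tx_i>K$ on both sides of the hyperplane $\omega_0^Tx=0$. Take $e$ along $w_0$, and choose in each class such a point with $\tilde y_i\beta\omega_0^Tx_i\ge0$. Adding their two constraints gives $\|w_0\|\le1/K$.

Hence $w_0=o_P(1)$, while at a solution $\beta$ is positive and bounded away from zero. The direction tends to $\omega_0$, and the error is at least $\Phi(-m_0)-o_P(1)$. Let $m_0\downarrow0$. ∎

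### Proof of Theorem 4

The case $l=0$ follows from Theorem 2 and (12). Suppose that the statement holds for $f_l$, with direction $\omega$. Then $m_l=\Delta\cos\theta_l$ is bounded away from zero. By Lemma 2 and the VC theorem, the new labels give
$$a_0=2\pi_+\pi_-\{2\Phi(m_l)-1\}\mu+\phi(m_l)\,\omega+o_P(1).$$
By Theorem 2, $f_{l+1}$ has threshold $o_P(1)$ and, up to $o_P(1)$, the direction of $a_0$. Since $2\Phi(m_l)-1\ge2m_l\phi(m_l)$,
$$\tan\theta_{l+1}\le\frac{\sin\theta_l}{\cos\theta_l+4\pi_+\pi_-m_l\Delta}+o_P(1)=\frac{\tan\theta_l}{1+4\pi_+\pi_-\Delta^2}+o_P(1).\qquad∎$$

### Proof of Theorem 5

Take $\delta=C(d/n)\log(n/d)$ with $C$ large. The sets in (8) have VC dimension $O(d)$. By the $\varepsilon$-net theorem [10], with probability tending to one each of them contains a sample point. Every feasible $f$ then satisfies
$$|b|+(1-\delta)|w_S|+r\|w_Z\|\le1.$$
The function $S$ is feasible, so a solution has $w_Sa_S+w_Z^Ta_Z\ge a_S$. This gives $w_S\ge1-\theta r\|w_Z\|$. Combining the two inequalities,
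$$|b|+(1-\theta)r\|w_Z\|\le\delta,\qquad1-\theta r\|w_Z\|\le w_S\le(1-\delta)^{-1}.\qquad∎$$
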